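\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\F}{\mathcal F}
\newcommand{\Sine}{\mathrm{Sine}_\beta}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title[Gaussian fluctuation in arbitrary Borel sets]{Gaussian fluctuation in arbitrary Borel sets for circular $\beta$ ensemble: a sharp threshold at $\beta=4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By the theorem of Costin, Lebowitz and Soshnikov, the number of points of a Hermitian determinantal process in a Borel set is asymptotically normal as soon as its variance diverges. Bao and Su asked whether this remains true for general $\beta$ ensembles. We prove that for the circular $\beta$ ensemble and for the $\Sine$ process it is true if and only if $\beta\le4$. In that range the result covers all uniformly bounded measurable test functions with diverging variance. For $\beta>4$ we construct sets whose counts converge to the real part of an imaginary multiplicative chaos. For the Hermite $\beta$ ensemble the theorem also fails when $\beta>4$, and it holds when $\beta\le4$ in bulk windows containing a sufficiently slowly growing number of points.
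\end{abstract}

\maketitle

\section{Introduction}

Fix $\beta>0$. The circular $\beta$ ensemble (C$\beta$E) consists of $n$ random angles $\theta_1,\dots,\theta_n\in\mathbb T=\mathbb R/2\pi\mathbb Z$ with joint density proportional to
\begin{equation}\label{cbe}
\prod_{j<k}|e^{i\theta_j}-e^{i\theta_k}|^\beta .
\end{equation}
Its counterpart on the line is the Hermite $\beta$ ensemble (H$\beta$E), with density proportional to $\prod_{j<k}|\lambda_j-\lambda_k|^\beta\prod_je^{-\beta\lambda_j^2/4}$. The two have the same local limit. The points $n\theta_j$, and for $|x|<2$ the points $\sqrt{n(4-x^2)}\,(\lambda_j-x\sqrt n)$, converge in law to the stationary process $\Sine$ \cite{KS,VV,Na}. We write $N_n(I)$ for the number of points in a set $I$, and $L(f)$ for the sum of a function $f$ over the points.

At $\beta=2$ these processes are determinantal. The theorem of Costin and Lebowitz \cite{CL} and Soshnikov \cite{So} then gives, for \emph{any} Borel sets $I_n$,
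\begin{equation}\label{cls}
\Var N_n(I_n)\to\infty\quad\Longrightarrow\quad
\frac{N_n(I_n)-EN_n(I_n)}{\sqrt{\Var N_n(I_n)}}\stackrel d\longrightarrow\mathcal N(0,1).
\end{equation}
Bao and Su \cite{BS} proved the normal fluctuation of the number of positive points of H$\beta$E for every $\beta$, and asked whether the general theorem (\ref{cls}) extends to $\beta$ ensembles. The answer turns out to depend on $\beta$.

\begin{theorem}\label{th1}
Let $0<\beta\le4$, and let $f_n:\mathbb T\to[-1,1]$ be Borel functions such that $\Var L(f_n)\to\infty$ under (\ref{cbe}). Then
\[
\frac{L(f_n)-EL(f_n)}{\sqrt{\Var L(f_n)}}\stackrel d\longrightarrow\mathcal N(0,1).
\]
In particular, C$\beta$E satisfies (\ref{cls}) for all Borel sets.
\end{theorem}

No regularity is assumed, and the variance may diverge arbitrarily slowly. Lemma \ref{lmS} determines the variance up to constant factors.

The earlier central limit theorems for general $\beta$ concern intervals, or test functions that vary slowly on the scale of the mean spacing. Counts in intervals were treated by Killip \cite{K} for C$\beta$E, by Kritchevski, Valk\'o and Vir\'ag \cite{KVV} for $\Sine$, and by Bourgade, Mody and Pain \cite{BMP} for one-cut ensembles on the line. For a fixed arc, Chhaibi, M\'eliot, Najnudel and Nikeghbali \cite{CMNN} recently obtained the asymptotics of all cumulants. For smooth test functions see Jiang and Matsumoto \cite{JM}, Lambert \cite{La} and Lebl\'e \cite{Le}. An arbitrary set is different because it can oscillate at the same frequency as the points themselves. Our second result shows that this resonance destroys (\ref{cls}) when $\beta>4$.

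Let $\Psi$ be the sum of a uniform angle $\eta$ and an independent centered Gaussian field on the unit disc with covariance $-\frac4\beta\log|1-z\bar w|$. For $\beta>4$ and bounded $h$, the imaginary multiplicative chaos \cite{LRV,JSW} is the $L^2$ limit
\begin{equation}\label{Z}
Z(h)=\lim_{t\uparrow1}Z_t(h),\qquad
Z_t(h)=\frac{(1-t^2)^{-2/\beta}}{2\pi}\int_{\mathbb T}h(\theta)e^{i\Psi(te^{i\theta})}\,d\theta .
\end{equation}

\begin{theorem}\label{th2}
Let $\beta>4$. There are finite unions of arcs $I_n$ such that, under (\ref{cbe}),
\[
\frac{N_n(I_n)-EN_n(I_n)}{n^{1-2/\beta}}\stackrel d\longrightarrow\frac12\,\Gamma\Bigl(1+\frac2\beta\Bigr)\re Z(1),
\]
and the variances converge as well. The limit is nondegenerate and is not Gaussian.
\end{theorem}

The location of the threshold agrees with Haldane's harmonic fluid picture \cite{Ha}. It predicts a term $|x|^{-4/\beta}\cos x$ in the pair correlation, which is absolutely integrable at infinity exactly for $\beta<4$. We do not use this prediction. The same threshold governs the bulk of the Hermite ensemble.

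\begin{theorem}\label{th3}
Fix $x\in(-2,2)$ and let $J_n=[x\sqrt n-t_n/\sqrt n,\ x\sqrt n+t_n/\sqrt n]$.

\noindent (i) Let $0<\beta\le4$. Theorem \ref{th1} holds for $\Sine$ and integrable Borel functions $f_n:\mathbb R\to[-1,1]$. Moreover, there is a sequence $t_n\to\infty$ such that H$\beta$E satisfies (\ref{cls}) for all Borel sets $I_n\subset J_n$.

\noindent (ii) Let $\beta>4$. Then (\ref{cls}) fails for $\Sine$ along some finite unions of bounded intervals. For every sequence $t_n\to\infty$, it fails for H$\beta$E along some finite unions of intervals $I_n\subset J_n$.
\end{theorem}

As in \cite{K,BS}, the proofs start from a Markov chain of phases. The count in an interval depends on two phases only, whereas here the whole phase function matters. Section 2 describes its evolution and proves the basic estimate, Lemma \ref{lmK}. In Section 3 we approximate the statistic of a trigonometric polynomial of degree $O(n)$ by a conditionally Gaussian martingale, and show that its conditional variance concentrates. Higher frequencies are handled by resampling one point at a time.

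\section{Killip and Nenciu's phase evolution}

Throughout, $s=\beta/2$ and $z=e^{i\theta}$. We write $\av h=\frac1{2\pi}\int_{\mathbb T}h$, $\hat h(j)=\av{hz^{-j}}$ and $\|h\|^2=\av{|h|^2}$. The letter $K$ denotes a power of $2$, and $k\sim K$ means $K\le k<2K$. Constants in $\lesssim$ may depend on $\beta$ and on parameters that have been fixed. We denote by $P_J$ the de la Vall\'ee Poussin operator. Its Fourier multiplier takes values in $[0,1]$, equals $1$ for $|j|\le J$ and vanishes for $|j|\ge2J$, and $\|P_Jh\|_\infty\le3\|h\|_\infty$. Parseval's identity gives
\begin{equation}\label{tail}
\sum_{|j|\ge J}|\hat h(j)|^2\lesssim J\int_0^{1/J}\|h(\cdot+t)-h\|^2\,dt .
\end{equation}
By rotation invariance,
\[
\Var L(f)=\sum_{l\ne0}|\hat f(l)|^2S(|l|),\qquad S(l)=E|L(z^l)|^2 .
\]
Theorem 1 of \cite{JM} places $sS(l)/l$ between the two numbers $\bigl(1\pm\frac{|1-1/s|}{n-l+1/s}\bigr)^l$ when $l\le n/2$. Hence, for every $\beta$,
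\begin{equation}\label{jm}
S(l)\asymp l\quad(1\le l\le n/2),\qquad \lim_{n\to\infty}S(l)=l/s .
\end{equation}

Let $\eta$ be a uniform angle and $\zeta_1,\zeta_2,\dots$ standard complex Gaussian variables, all independent. Put $\F_k=\sigma(\eta,\zeta_1,\dots,\zeta_{k-1})$ and
\[
\alpha_k=\frac{\zeta_k}{|\zeta_k|}\bigl(1-e^{-|\zeta_k|^2/(sk)}\bigr)^{1/2}.
\]
The density of $\alpha_k$ on the disc is proportional to $(1-|\alpha|^2)^{sk-1}$. Define
\begin{equation}\label{rec}
\varphi_1(\theta)=\theta+\eta,\qquad
\varphi_{k+1}(\theta)=\varphi_k(\theta)+\theta-2\arg\bigl(1-\alpha_ke^{i\varphi_k(\theta)}\bigr),
\end{equation}
and set $\psi_k=\varphi_k-k\theta$, $v_k=e^{i\psi_k}$ and $B_k=e^{i\varphi_k}=z^kv_k$. These functions have the following properties.

\smallskip\noindent
($i$) We have $B_{k+1}=z(B_k-\bar\alpha_k)/(1-\alpha_kB_k)$. Thus $B_n$ is a Blaschke product of degree $n$, and $B_n/z$ has Schur parameters $-\bar\alpha_{n-1},\dots,-\bar\alpha_1,e^{i\eta}$. If $\theta_1,\dots,\theta_n$ are the solutions of $B_n=1$ in random order, then
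\begin{equation}\label{cara}
\frac{1+B_n}{1-B_n}=\sum_jw_j\frac{e^{i\theta_j}+z}{e^{i\theta_j}-z},\qquad w_j=\frac1{\varphi_n'(\theta_j)} .
\end{equation}
By the theorem of Killip and Nenciu \cite{KN}, $(\theta_j)$ has law (\ref{cbe}) and $(w_j)$ is an independent Dirichlet$(s,\dots,s)$ vector.

\smallskip\noindent
($ii$) Since the $\alpha_k$ are rotation invariant, the law of $(v_k)_k$ is unchanged by a shift of $\theta$, and by multiplying all $v_k$ by one constant of modulus $1$.

\smallskip\noindent
($iii$) Each step of (\ref{rec}) is increasing in $\varphi_k$, and its last term has conditional mean zero.

\smallskip
For fixed $m\in\mathbb Z$, expand one step in a Fourier series in $\arg\alpha_k$:
\begin{equation}\label{step}
\frac im\bigl(v_{k+1}^m-c_{k,m}v_k^m\bigr)=\sum_{r\in\mathbb Z}a_{k,m,r}\,z^{rk}v_k^{m+r},\qquad c_{k,m}=Ee^{-2im\arg(1-\alpha_k)} .
\end{equation}
For $m=0$ the left side means $\psi_k-\psi_{k+1}$, and then $a_{k,0,0}=0$ and $|a_{k,0,r}|=|\alpha_k|^{|r|}/|r|$. The $a_{k,m,r}$ are centered functions of $\alpha_k$, orthogonal for different $r$. Taylor's formula shows that $a_{k,m,1}$ and $\bar a_{k,m,-1}$ equal $i\zeta_k/\sqrt{sk}$ up to $O(1/k)$ in $L^2$, and that
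\begin{equation}\label{coef}
\sum_{r\ne\pm1}E|a_{k,m,r}|^2\lesssim k^{-2},\qquad\sum_{|r|\ge4}E|a_{k,m,r}|^2\lesssim k^{-4}.
\end{equation}
It also gives $c_{k,m}=1-m^2/(sk)+O(k^{-2})$. Therefore
\begin{equation}\label{damp}
E[v_n^m|\F_k]=c_m(k,n)v_k^m,\qquad c_m(k,n)=\prod_{j=k}^{n-1}c_{j,m}=\Bigl(\frac kn\Bigr)^{m^2/s}\bigl(1+O(k^{-1})\bigr).
\end{equation}
For $m=1$ we have exactly $c_{k,1}=1-E|\alpha_k|^2=sk/(sk+1)$.

Fix $1<p<\min(2,1+s)$, and let $\nu_{k,q}(j)=E|\widehat{v_k^q}(j)|^2$. This is a probability measure on $\mathbb Z$. By ($ii$) the Fourier coefficients of $v_k^q$ are orthogonal, so
\[
E|\av{hv_k^q}|^2=\sum_j|\hat h(j)|^2\nu_{k,q}(-j).
\]

\begin{lemma}\label{lmK}
Fix integers $q$ and $r\ne0$. For all $h\in L^2(\mathbb T)$ and all finite $J\subset\mathbb Z$,
\begin{align}
\sum_{k\sim K}E|\av{hz^{rk}v_k^q}|^2&\lesssim\sum_j|\hat h(j)|^2\min(1,K/|j|)^p,\label{kato}\\
\nu_{k,q}(J)&\lesssim\sum_{K\le k}(K/k)^{2q^2/s}\min(1,|J|/K).\label{set}
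\end{align}
In particular, $\nu_{k,q}(J)\lesssim(|J|/k)^{1/2}$ if $\beta\le4$ and $q\ne0$.
\end{lemma}

\begin{proof}
We have $\varphi_{k+1}'=1+\Pi_k\varphi_k'$, where $\Pi_k=(1-|\alpha_k|^2)/|1-\alpha_kB_k|^2$. For fixed $\theta$ this factor is independent of $\F_k$, and Gauss's summation formula gives
\begin{equation}\label{poisson}
E\Pi_k^p=\frac{\Gamma(sk+p)\Gamma(sk+1-p)}{\Gamma(sk)\Gamma(sk+1)}=1+\frac{p(p-1)}{sk}+O(k^{-2}).
\end{equation}
By Minkowski's inequality, $(E\varphi_k'^{\,p})^{1/p}\lesssim\sum_{j\le k}(k/j)^{(p-1)/s}\lesssim k$. Hence $E|v_k^q(t)-v_k^q(0)|^2\lesssim(kt)^p$, and (\ref{tail}) shows that $\nu_{k,q}\{|j|\ge u\}\lesssim(k/u)^p$.

This proves (\ref{kato}) for bounded $K$. For large $K$ and $k\sim K$, Jensen's inequality and (\ref{damp}) give $\nu_{k,q}\lesssim\nu_{2K,q}$ pointwise. The integers $-j-rk$, $k\sim K$, are distinct, so their total $\nu_{2K,q}$-mass is $O(\min(1,K/|j|)^p)$. This proves (\ref{kato}).

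For (\ref{set}), decompose $v_k^q$ into martingale differences by (\ref{step}) and (\ref{damp}). The steps with index $\sim K$ carry the factor $(K/k)^{2q^2/s}$ in mean square. Their terms $r=\pm1$ have total mass $O(1)$, and mass $O(1/K)$ at each frequency by (\ref{kato}). Their other terms have total mass $O(1/K)$ by (\ref{coef}). The initial value is covered by the term $K=1$.
\end{proof}

Next we express linear statistics through the phase. Let $f$ be a trigonometric polynomial. The sum of $f$ over the solutions of $e^{i\tau}B_n=1$ is a smooth periodic function of $\tau$. Evaluating its Fourier series at $\tau=0$ gives
\begin{equation}\label{modes}
L(f)=\sum_{m\in\mathbb Z}X_m,\qquad X_0=n\av f-\av{f'\psi_n},\qquad X_m=\frac im\av{f'z^{mn}v_n^m}\quad(m\ne0).
\end{equation}
The $X_m$ are orthogonal by ($ii$). The derivative in $\tau$ at $0$ is $-\sum_jw_jf'(\theta_j)$, so Parseval's identity and the Dirichlet moments yield
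\begin{equation}\label{mtail}
\sum_mm^2E|X_m|^2=E\Bigl|\sum_jw_jf'(\theta_j)\Bigr|^2\le\frac{\Var L(f')}{n^2}+\frac{\|f'\|^2}{sn}.
\end{equation}

Finally we describe the ensemble seen from one of its points. Put $\gamma_k=\alpha_ke^{i\varphi_k(0)}$ and $\Delta_k(\theta)=\varphi_k(\theta)-\varphi_k(0)$. The sequence $(\gamma_k)$ has the law of $(\alpha_k)$ and is independent of $\eta$, and
\begin{equation}\label{rel}
\Delta_{k+1}=\Delta_k+\theta-2\arg(1-\gamma_ke^{i\Delta_k})+2\arg(1-\gamma_k).
\end{equation}
Given $\theta_n=0$, the other $N=n-1$ points form the $N$-point ensemble weighted by
\[
\prod_{j\le N}|1-e^{i\theta_j}|^\beta=|1-e^{i\varphi_N(0)}|^\beta\prod_{k<N}|1-\gamma_k|^\beta .
\]
This identity holds because $(1-B_N)\prod_{k<N}(1-\alpha_kB_k)=\prod_j(1-ze^{-i\theta_j})$. Call the weighted law $\tilde P$. Under $\tilde P$ the $\gamma_k$ are still independent. The angle $\varphi_N(0)$ is independent of them and has density $\Theta(\tau)\propto|1-e^{i\tau}|^\beta$, normalized by $\av\Theta=1$. The $w_j$ remain independent of the points. Integrating out $\varphi_N(0)$, we find $\tilde EL(g)=N\tilde E\sum_jw_jg(\theta_j)=N\tilde E\av{g\,\Theta(\Delta_N)}$. So the density of $\theta_1-\theta_2$ relative to the uniform law is
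\begin{equation}\label{palm}
\rho(\theta)=\tilde E\,\Theta(\Delta_N(\theta))\lesssim1 .
\end{equation}
This is a finite version of a formula of Qu and Valk\'o \cite{QV} for $\Sine$. It has two consequences.

\smallskip\noindent
($iv$) $\tilde E|\Delta_N(\theta)|\lesssim1+N|\theta|$, since $|\Delta_N(\theta)|/2\pi$ differs by at most $1$ from the number of points between $0$ and $\theta$.

\smallskip\noindent
($v$) The oscillation of $\sum_{j\le N}\log|e^{i\theta}-e^{i\theta_j}|$ over $|\theta|\le\delta/n$ tends to $0$ in $\tilde P$-probability as $\delta\to0$, uniformly in $n$. Indeed, $N^{-2}\sum_j\sin^{-2}(\theta_j/2)$ is tight by (\ref{palm}). By (\ref{cara}), $\sum_jw_j\cot(\theta_j/2)=-\cot(\varphi_N(0)/2)$ is tight too. Its conditional variance given the points is tight, hence so is its conditional mean $N^{-1}\sum_j\cot(\theta_j/2)$. Now apply Taylor's formula.

\section{Proofs of main results}

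\noindent{\bf Proof of Theorem \ref{th1}.}
We need four lemmas. For the first, divide $\mathbb T$ into $an$ equal arcs, called cells, where $a$ is a large integer. For a bounded real function $g$, let $g^\sharp$ be $g$ minus its cell averages. Let $E_j$ denote conditional expectation given the cell of $\theta_j$ and all the other points, and let $\Cov_j$ be the corresponding covariance. Put
\[
W(g)=\sum_j\bigl(g(\theta_j)-E_jg(\theta_j)\bigr),\qquad Q(g,f)=\sum_j\Cov_j\bigl(g(\theta_j),f(\theta_j)\bigr).
\]
Then $E[W(g)L(f)]=EQ(g,f)$.

\begin{lemma}\label{lmW}
Let $u$ be the function of cell averages of $g^\sharp f^\sharp$. There are numbers $\ep_a\to0$, independent of $n,f,g$, such that
\[
EW(g)^2\le(1+\ep_a)n\|g^\sharp\|^2,\qquad E|Q(g,f)-L(u)|\le\ep_an\|g^\sharp\|\,\|f^\sharp\| .
\]
\end{lemma}

\begin{proof}
We may assume $g=g^\sharp$, $f=f^\sharp$ and $\|g\|=\|f\|=1$. The diagonal terms of $EW(g)^2$ sum to at most $n$. For the term with indices $1,2$, condition on the other points and on the two cells, and let $d$ be the number of cells between them. We have $\partial_x\partial_y\log|e^{ix}-e^{iy}|=|e^{ix}-e^{iy}|^{-2}$. So for large $d$ the conditional density is a product density times $1+O(d^{-2})$. The conditional expectation of the term is therefore at most $C(1+d)^{-2}$ times that of $g(\theta_1)^2+g(\theta_2)^2$. For bounded $d$ this follows from the Cauchy--Schwarz inequality. By (\ref{palm}), the off-diagonal terms sum to $O(n/a)$.

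Call $j$ good if the density of $\theta_j$ under $E_j$ is within a factor $1\pm\ep$ of the uniform density on its cell. Let $\bar u$ be the cell average of $g^2+f^2$. Then $|\Cov_j(g,f)-u(\theta_j)|$ is $O(\ep\bar u(\theta_j))$ for good $j$, and is always at most $E_j(g^2+f^2)(\theta_j)+\bar u(\theta_j)$. Goodness is determined by the conditioning in $E_j$. By ($v$), the probability that $j$ is not good, given $\theta_j$, tends to $0$ uniformly as $a\to\infty$. Summing over $j$ gives the second bound.
\end{proof}

Put $\lambda(j)=1$ if $\beta<4$, and $\lambda(j)=\log\bigl(2+\frac n{1+|j|}\bigr)$ if $\beta=4$.

\begin{lemma}\label{lmS}
Let $\beta\le4$. Then $S(l)\asymp\min(l,n)\lambda(l-n)$ for $l\ge1$. Moreover, $\limsup S(l)/n\le1$ as $n\to\infty$ and $l/n\to\infty$.
\end{lemma}

\begin{proof}
For $\beta=4$, Dyson's two-point function gives (see \cite{JM})
\[
S(l)=\frac l2+\frac l4\sum_{j=1}^l\frac1{n+\frac12-j}\quad(l\le2n),\qquad S(l)=n\quad(l\ge2n),
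\]
and the lemma follows. Let $\beta<4$. For a large fixed $a$, Lemma \ref{lmW} gives
\[
\Var L(g)\ge(EQ(g,g))^2/EW(g)^2\ge n\|g^\sharp\|^2/2 .
\]
Taking $g=\cos l\theta$ and $g=\sin l\theta$, we get $S(l)\gtrsim n$ for $l\ge n/2$. In view of (\ref{jm}), it remains to prove $S(l)\lesssim n$ and the last assertion. We use that, in terms of rising factorials,
\[
\hat\Theta(m)=(-s)_m/(1+s)_m=O(m^{-1-\beta})\qquad(m\ge1).
\]

\emph{The case $\beta\le2$.} We follow Oppenheim's trickle-down argument \cite{Op}. Multiply (\ref{cbe}) by $\prod_j\omega(\theta_j)$, where $\omega$ is any bounded weight that is positive almost everywhere. We claim that the self-adjoint contraction $Tg=E[g(\theta_2)|\theta_1]$ is nonpositive on functions of mean zero. For $n=2$ this holds because $\hat\Theta(m)\le0$ for $m\ne0$, so that $T$ has only one positive direction. For $n\ge3$, conditioning on $\theta_3$ and using induction gives $T\le T^2$. Thus $T$ has no spectrum in $(0,1)$, and its fixed vectors are constants. The claim follows, and it gives $S(l)\le n$.

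\emph{The case $2<\beta<4$.} Here constants do not depend on $m$ unless this is indicated. Put $Y_{k,m}=z^{-mk}\tilde Ee^{im\Delta_k}$, so that $Y_{k,0}=1$. As $e^{i\Delta_N}$ is analytic in $z$, (\ref{palm}) gives
\[
S(l)-n=nN\sum_{m\ge1}\hat\Theta(m)\hat Y_{N,m}(l-mN).
\]
Since $\beta>2$, it suffices to prove that
\begin{equation}\label{goal}
N|\hat Y_{N,m}(j)|\lesssim m^2,
\end{equation}
and that the left side tends to $0$ for fixed $m$ as $N\to\infty$ and $j/N\to\infty$. We may assume $m^2<N$.

Let $\kappa=2m^2/s$, and note that $\kappa-1\gtrsim m^2$. Using (\ref{rel}), expand $e^{im\Delta_{k+1}}|1-\gamma_k|^\beta$ to third order in $\gamma_k,\bar\gamma_k$. Only the constant term and the term in $|\gamma_k|^2$ survive integration, and we obtain
\begin{equation}\label{Y}
Y_{k+1,m}=\Bigl(\frac k{k+1}\Bigr)^\kappa Y_{k,m}+\sum_\pm\frac{m(m\mp s)}{s(k+1)}z^{\pm k}Y_{k,m\pm1}+R_{k,m},\qquad|R_{k,m}|\lesssim\frac{m^4}{k^2}.
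\end{equation}
Here $z^{mk}R_{k,m}$ is the expectation of a function of $\Delta_k$ with $C^1$ norm at most $C_mk^{-2}$. Since $\av{\Delta_k'}=k$, the total variation of $R_{k,m}$ is at most $C_m/k$.

Solve (\ref{Y}) over $m^2\le k<N$. The weights $u_k=(k+1)^{\kappa-1}N^{-\kappa}$ increase and satisfy $\sum_ku_k/k\lesssim1/(m^2N)$. The initial value contributes at most $(m^2/N)^\kappa$ to $Y_{N,m}$. The remainders contribute $\sum_k(k+1)u_kR_{k,m}=O(m^2/N)$. What is left is $O(m^2)$ times the sums
\begin{equation}\label{abel}
\sum_ku_kz^{\pm k}Y_{k,m'}=U_{N-1}Y_{N,m'}-\sum_kU_k(Y_{k+1,m'}-Y_{k,m'}),
\end{equation}
where $m'=m\pm1$ and $U_k=\sum_{r=m^2}^ku_rz^{\pm r}$. For $|\theta|\le\pi$ we have $|U_k|\lesssim u_k/|\theta|$ and $|Y_{k+1,m'}-Y_{k,m'}|\lesssim m^2/k$. It follows that, for all $N,m\ge1$,
\begin{equation}\label{decay}
|Y_{N,m}(\theta)|\lesssim\min\bigl(1,m^2/(N|\theta|)\bigr),\qquad\|Y_{N,m}\|\lesssim m/\sqrt N .
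\end{equation}

Now bound the Fourier coefficients of (\ref{abel}) by the Cauchy--Schwarz inequality. We have $\|U_k\|\lesssim u_k\sqrt k/m$. By (\ref{Y}) and (\ref{decay}), $\|Y_{k+1,m'}-Y_{k,m'}\|\lesssim(m^2/k)^{3/2}$, apart from a term containing $Y_{k,0}$. So the $k$th summand has coefficients $O(m^2u_k/k)$, and the boundary term has coefficients $O(1/N)$. Terms containing $Y_{\cdot,0}$ are monomial multiples of $U_k$ and obey the same bounds. This proves (\ref{goal}).

Finally fix $m$ and let $N,j/N\to\infty$. The initial value contributes $o(1/N)$. The remainders contribute $O(1/j)$ directly, by their total variation, and $O(\sum_ku_kk^{-3/2})=o(1/N)$ through (\ref{abel}). The terms containing $Y_{\cdot,0}$ eventually have no coefficient at $j$. The other terms involve only frequencies at least $j-2N$ of the functions $Y_{k,q}$, $1\le q\le m+2$. Use ($iv$) for $|\theta|\le(k^3t)^{-1/2}$ and (\ref{decay}) elsewhere. This gives
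\[
\|Y_{k,q}(\cdot+t)-Y_{k,q}\|^2\le C_mk^{-1}(kt)^{1/2}\qquad(kt\le1).
\]
By (\ref{tail}), the bounds of the last paragraph improve by a factor $O((N/j)^{1/4})$.
\end{proof}

The next lemma says that phases decorrelate across both positions and scales. The mechanism for distant positions is the one used in \cite{K}.

\begin{lemma}\label{lmM}
Fix $R$, and consider the variables $\chi=v_k^q(x)v_k^{-q'}(y)$ with $|x-y|\le R/k$ and $|q|,|q'|\le R$. Let $\tilde\chi$ be a second such variable, with parameters $\tilde k\ge k$ and $\tilde x,\tilde y$. Then $\Cov(\chi,\tilde\chi)\to0$ uniformly as $\tilde k/k+k\operatorname{dist}_{\mathbb T}(x,\tilde x)\to\infty$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{forget}
\lim_{\ep\to0}\limsup_{k\to\infty}\ \sup_\chi E\bigl|E[\chi|\F_{\lfloor\ep k\rfloor}]-E\chi\bigr|=0 .
\end{equation}
At time $k_1=\lfloor\sqrt\ep k\rfloor$, restart the recursion for $\varphi(y)$ from the value $\varphi_{k_1}(x)$. By ($iii$), this changes $\varphi_k(y)$ in $L^1$ by $E|\varphi_{k_1}(y)-\varphi_{k_1}(x)|\le R\sqrt\ep$. By rotation invariance, the conditional expectation of the modified $\chi$ given $\F_{k_1}$ is a bounded constant times $v_{k_1}^{q-q'}(x)$. If $q=q'$ it is deterministic. Otherwise its conditional expectation given $\F_{\lfloor\ep k\rfloor}$ is $O(\ep^{1/(2s)})$ by (\ref{damp}). This proves (\ref{forget}), which settles the case $\tilde k/k\to\infty$.

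Otherwise we may pass to a subsequence on which $k\operatorname{dist}(x,\tilde x)\to\infty$, while $\tilde k/k$, $k(x-y)$ and $k(\tilde x-\tilde y)$ converge. By (\ref{forget}), it suffices to show that the covariance tends to $0$ when the four phases start at time $\lfloor\ep k\rfloor$ from arbitrary deterministic values. We may take these values to converge.

The four processes $t\mapsto\psi_{\lfloor tk\rfloor}$ are martingales whose increments are $O(k^{-1/2})$ in conditional $L^4$. Hence they are tight, with continuous limits. The conditional covariance of the $j$th increments at angles $\theta,\theta'$ is
\[
\frac2{sj}\cos\bigl(j(\theta-\theta')+\psi_j(\theta)-\psi_j(\theta')\bigr)+O(j^{-2}).
\]
If $\theta\in\{x,y\}$ and $\theta'\in\{\tilde x,\tilde y\}$, the partial sums of $e^{ij(\theta-\theta')}$ are $o(k)$. By tightness, the cross covariation then tends to $0$. So every limit solves the martingale problem of two stochastic differential equations with Lipschitz coefficients and independent noises, one for each pair. This problem is well posed, so the two pairs are independent in the limit.
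\end{proof}

Write $\bar L(f)=L(f)-EL(f)$.

\begin{lemma}\label{lmB}
Let $\beta\le4$ and fix $A$. Let $f=f_n$ be real trigonometric polynomials of degree at most $An$ with $|f|\le3$. Suppose $\Var L(f)\le\sigma^2$, where $\sigma=\sigma_n\to\infty$. Then for every real $\tau$,
\[
Ee^{i\tau\bar L(f)/\sigma}-e^{-\tau^2\Var L(f)/(2\sigma^2)}\longrightarrow0 .
\]
\end{lemma}

\begin{proof}
Put $h_m=f'z^{mn}$ and $\omega_{K,m}=K^{-1}(K/n)^{2m^2/s}$. By Lemma \ref{lmS},
\begin{equation}\label{norms}
\sum_{j\ne0}\frac{|\hat h_0(j)|^2}{|j|}+\frac{\|f'\|^2}n+\frac1n\sum_j|\hat h_{\pm1}(j)|^2\lambda(j)\lesssim\sigma^2 .
\end{equation}
For $m\ne0$ we have $2m^2/s\ge1$, with equality only if $\beta=4$ and $|m|=1$. Summing over $K$ gives, for each fixed $m$ and $p'>1$,
\begin{equation}\label{budget}
\sum_{K\le n}\omega_{K,m}\sum_j|\hat h_m(j)|^2\min(1,K/|j|)^{p'}\lesssim\sigma^2 .
\end{equation}

\emph{Step 1: approximation by a martingale.} By (\ref{mtail}), the modes $|m|>M$ in (\ref{modes}) have total second moment $O(\sigma^2/M^2)$. For $|m|\le M$,
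\[
E[X_m|\F_{k+1}]-E[X_m|\F_k]=c_m(k+1,n)\sum_ra_{k,m,r}\av{h_mz^{rk}v_k^{m+r}} .
\]
Sum over $k\ge K_0$, where $K_0$ is a large power of $2$. Each of the following parts has second moment $O(\sigma^2/K_0)$.
\begin{itemize}
\item The terms $r=0$. They occur only for $m\ne0$, and the $k$th one has second moment $O(k^{-2}E|X_m|^2)$ by (\ref{coef}) and (\ref{damp}).
\item The terms $|r|=2,3$, and the errors made in replacing $a_{k,m,\pm1}$ and $c_m(k+1,n)$ by their leading terms. Here we use (\ref{kato}) and (\ref{budget}).
\item The terms $|r|\ge4$. For $m\ne0$ they give $O(\sum_kk^{-3}\|f'\|^2/n)$. For $m=0$ we use $|\av{f'B_k^r}|\le3|r|k$ and $\sum_{r\ge4}E|\alpha_k|^{2r}\lesssim k^{-4}$.
\end{itemize}
For fixed $K_0$ the initial values are negligible as well. Indeed $|\av{f'\psi_{K_0}}|\le6K_0$, and for $m\ne0$,
\[
E\bigl|E[X_m|\F_{K_0}]\bigr|^2\lesssim(K_0/n)^{2m^2/s}\sum_j|\hat h_m(j)|^2\nu_{K_0,m}(-j)=o(\sigma^2)
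\]
by (\ref{norms}). When $\beta=4$ this uses $\sup_j\nu_{K_0,m}(-j)/\lambda(j)\to0$. From now on let $K_0\to\infty$ so slowly that all these errors are $o(\sigma^2)$.

For $k\sim K$ we also replace $h_m$ by $h_{K,m}=P_{HK}h_m$. By (\ref{kato}), and (\ref{budget}) with $p'=(1+p)/2$, this costs at most $C_MH^{(1-p)/2}\sigma^2$. Thus, for suitable $M$ and $H$, the variable $\bar L(f)/\sigma$ is as close as we wish in $L^2$ to $\mathcal M/\sigma$, where
\[
\mathcal M=\sum_{K_0\le k<n}\frac{2\re(i\zeta_kG_k)}{\sqrt{sk}},\qquad
G_k=\sum_{|m|\le M}\Bigl(\frac kn\Bigr)^{m^2/s}\av{h_{K,m}z^kv_k^{m+1}}\quad(k\sim K).
\]
Fix $M$ and $H$. The increments of $\mathcal M$ are conditionally Gaussian, with total conditional variance $\mathcal V=\sum_k2|G_k|^2/(sk)$, and $E\mathcal V\lesssim\sigma^2$. It suffices to prove
\begin{equation}\label{conc}
(\mathcal V-E\mathcal V)/\sigma^2\stackrel P\longrightarrow0 .
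\end{equation}
Indeed, stop before the accumulated conditional variance exceeds $E\mathcal V+\sigma^2$. The stopped version of $\exp(i\tau\mathcal M/\sigma+\tau^2\mathcal V/2\sigma^2)$ is bounded and has mean $1$. So (\ref{conc}) gives $Ee^{i\tau\mathcal M/\sigma}-e^{-\tau^2E\mathcal M^2/2\sigma^2}\to0$.

\emph{Step 2: no single position and scale dominates.} We claim that
\begin{equation}\label{spread}
\sum_{K\le n}\omega_{K,m}\|h_{K,m}\|^2\lesssim\sigma^2,\qquad\max_{K\le n}\ \omega_{K,m}K^{-1}\|h_{K,m}\|_\infty^2=o(\sigma^2).
\end{equation}
The first bound follows from (\ref{budget}). Bernstein's inequality gives $\|h_{K,0}\|_\infty\lesssim K$ and $\|h_{K,m}\|_\infty\lesssim n$. So the second quantity is bounded if $m=0$, or if $K\ge\ep n$ with $\ep$ fixed. If $m\ne0$ and $K<\ep n$, it is at most a constant times $\omega_{K,m}\|h_{K,m}\|^2$. By (\ref{norms}) this is $O(\sigma^2/\log(1/\ep))$.

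\emph{Step 3: freezing the phase.} Split each range $k\sim K$ into $O(1/\ep)$ intervals $I$ of length at most $\ep K$, and let $k_I=\min I$. With $h=h_{K,m}$ and $q=m+1$, we claim that for large $n$
\begin{equation}\label{freeze}
\sum_I\sum_{k\in I}E|\av{hz^k(v_k^q-v_{k_I}^q)}|^2\lesssim\sqrt\ep\,\|h\|^2+\mathbf 1_{\{m=0\}}\sum_{|j|\le\ep K}|\hat h(j)|^2 .
\end{equation}
Assume $q\ne0$, and write $v_k^q/c_q(k_I,k)=v_{k_I}^q+D_k$, so that $D_k$ is a martingale. Since $c_q(k_I,k)=1+O(\ep)$, (\ref{kato}) lets us replace $v_k^q-v_{k_I}^q$ by $D_k$. By (\ref{step}) and (\ref{coef}),
\[
\sum_{k\in I}E|\av{hz^kD_k}|^2\lesssim\frac1K\sum_j|\hat h(j)|^2\sum_{l\in I}\Bigl(\frac1K+\sum_\pm\nu_{l,q\pm1}(-j\mp l-I)\Bigr).
\]
If $q\pm1\ne0$, the last measure is $O(\sqrt\ep)$ by Lemma \ref{lmK}. There remain two cases with $\nu_{l,0}=\delta_0$. For $q=-1$ the term requires $-j\in I+I$. This holds for at most one $I$, so it contributes $O(\ep\|h\|^2)$. For $q=1$ it requires $|j|\le\ep K$. This proves (\ref{freeze}).

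Multiply (\ref{freeze}) by $\omega_{K,m}$ and sum over $K$. By (\ref{spread}) and (\ref{norms}), the result is $O(\sqrt\ep\sigma^2)$. Hence, up to $O(\ep^{1/4}\sigma^2)$ in $L^1$, $\mathcal V$ is the sum over $K,I,m,m'$ of
\begin{equation}\label{frozen}
\frac2{sk_I}\Bigl(\frac{k_I}n\Bigr)^{(m^2+m'^2)/s}\sum_{k\in I}\av{h_{K,m}z^kv_{k_I}^{m+1}}\overline{\av{h_{K,m'}z^kv_{k_I}^{m'+1}}} .
\end{equation}

\emph{Step 4: a law of large numbers.} The terms with $m=m'=-1$ are deterministic. In the others, replace $\mathbf 1_I(k)$ by the trapezoid $t_I(k)$ that falls from $1$ to $0$ in $\lceil\ep^8K\rceil$ steps on each side of $I$. At least one of the two factors contains a nonzero power of $v_{k_I}$. So Lemma \ref{lmK} and the Cauchy--Schwarz inequality show that the inner sum changes by $O(\ep^2\|h_{K,m}\|\|h_{K,m'}\|)$ in $L^1$. The total change is $O(\ep\sigma^2)$. The inner sum is now
\[
\frac1{4\pi^2}\iint T_I(x-y)\,h_{K,m}(x)\overline{h_{K,m'}(y)}\;v_{k_I}^{m+1}(x)v_{k_I}^{-m'-1}(y)\,dx\,dy,
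\]
where $T_I(\theta)=\sum_kt_I(k)z^k$ satisfies $|T_I(\theta)|\le C_\ep K(1+K|\theta|)^{-2}$. Restricting to $|x-y|\le R/k_I$ changes the total by at most $C_\ep\sigma^2/R$.

What remains is an integral of the variables $\chi$ of Lemma \ref{lmM} against a deterministic complex measure. By the first part of (\ref{spread}), this measure has total variation at most $C_\ep\sigma^2$. Fix $D$. By the second part, the parameters with $k/D\le\tilde k\le Dk$ and $\operatorname{dist}(x,\tilde x)\le D/k$ carry variation $o(\sigma^2)$, uniformly in $(k,x)$. For all other pairs the covariance is small when $D$ is large, by Lemma \ref{lmM}. So the integral has variance $o(\sigma^4)$. Letting $R\to\infty$ and then $\ep\to0$ proves (\ref{conc}).
\end{proof}

We can now treat a general $f=f_n$, with $\sigma^2=\Var L(f)$. Use the cells of Lemma \ref{lmW}, and put $g=f-P_{a^2n}f$ and $f_{(t)}=f-(1-t)g$ for $0\le t\le1$. Below, $o(1)$ refers to $n\to\infty$ followed by $a\to\infty$, and is uniform in $t$. We have $\Var L(f_{(t)})\le\sigma^2$. Lemma \ref{lmS} gives $n\|g\|^2\lesssim\sigma^2$ and
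\[
n\|f_{(t)}^\sharp\|^2\lesssim n\sum_l|\hat f(l)|^2\min(1,l^2/n^2)\lesssim\sigma^2 .
\]
By (\ref{tail}), a function that is constant on cells has only a fraction $O(1/a)$ of its squared norm at frequencies above $a^2n$. By duality, $\|g^\sharp\|^2=(1-O(1/a))\|g\|^2$. Lemmas \ref{lmW} and \ref{lmS} therefore give
\begin{equation}\label{LW}
E\bigl(L(g)-W(g)\bigr)^2=\Var L(g)-2EQ(g,g)+EW(g)^2=o(\sigma^2).
\end{equation}

The cell average $u$ of $g^\sharp f_{(t)}^\sharp$ is bounded, and $n\av{|u|}\lesssim\sigma^2$. Separating the frequencies within $\ep n$ of $\pm n$ in Lemma \ref{lmS}, we get $\Var L(u)\lesssim(\sigma^2+\ep\sigma^4)\log(1/\ep)$. By Lemma \ref{lmW}, $Q(g,f_{(t)})$ is then within $o(\sigma^2)$ of its mean in $L^1$. By (\ref{LW}), this mean is $\frac12\partial_t\Var L(f_{(t)})+o(\sigma^2)$.

Let $e_t=\exp(i\tau\bar L(f_{(t)})/\sigma)$. In the $j$th term of $E[W(g)e_t]$, expand $e_t$ to first order in $f_{(t)}(\theta_j)-E_jf_{(t)}(\theta_j)$. The errors sum to at most $C\sigma^{-2}E[Q(g,g)+Q(f_{(t)},f_{(t)})]=O(1)$. Hence
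\begin{align*}
\partial_tEe_t&=\frac{i\tau}\sigma E[W(g)e_t]+o(1)=-\frac{\tau^2}{\sigma^2}E[Q(g,f_{(t)})e_t]+o(1)\\
&=-\frac{\tau^2}{2\sigma^2}\bigl(\partial_t\Var L(f_{(t)})\bigr)Ee_t+o(1).
\end{align*}
Lemma \ref{lmB} supplies the value at $t=0$. Integrating, we obtain $Ee_1\to e^{-\tau^2/2}$, which proves Theorem \ref{th1}. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{th2}.}
Now $b=4/\beta=2/s<1$. The functions $\psi_k$ extend harmonically to the unit disc. Inside the disc they converge to a field with the law of $\Psi$, as shown by Chhaibi and Najnudel \cite[Section 3]{CN}. We build $Z$ from this field. Note that
\begin{equation}\label{Z2}
E|Z(h)|^2=\frac1{4\pi^2}\iint h(x)\overline{h(y)}\,|e^{ix}-e^{iy}|^{-b}\,dx\,dy .
\end{equation}

\begin{lemma}\label{lmZ}
For bounded $h$, $E[Z(h)|\F_k]=\av{hv_k}/c_1(1,k)$.
\end{lemma}

\begin{proof}
Fix $k$ and a point $w$ with $|w|=t<1$. For $|y|\le1$, run the recursion $y_{j+1}=w(y_j-\bar\alpha_j)/(1-\alpha_jy_j)$ from $y_k=y$, and put
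\[
\Phi_t(y)=E\exp\Bigl(-2i\sum_{j\ge k}\arg(1-\alpha_jy_j)\Bigr).
\]
This depends only on $t$ and $|y|$. Compare it with the chain $y_j'$ started at the point of the unit circle nearest to $y$. By the Cauchy--Schwarz inequality and (\ref{poisson}) with exponent $2$,
\[
E|y_{j+1}-y_{j+1}'|^2\le t^2\,\frac{sj+1}{sj-1}\,E|y_j-y_j'|^2 .
\]
The variables $\arg(1-\alpha_jy_j)-\arg(1-\alpha_jy_j')$ are martingale differences with conditional variance at most $|y_j-y_j'|^2/(sj-1)$. Thus
\[
|\Phi_t(y)-\Phi_t(1)|^2\lesssim(1-|y|)^2\sum_{j\ge k}t^{2(j-k)}j^{b-1}\lesssim(1-|y|)^2(1-t)^{-b}.
\]
The mean of $1-|B_k|$ on the circle of radius $t$ is at most $2(1-t)\sum_ll|\hat B_k(l)|^2=2k(1-t)$. Hence
\[
E[Z_t(h)|\F_k]=\frac{\Phi_t(1)}{(1-t^2)^{b/2}}\bigl(\av{hv_k}+o(1)\bigr)+O\bigl((1-t)^{1-b}\bigr),
\]
where the $o(1)$ is bounded. Take $h=1$, multiply by $e^{-i\eta}$ and take expectations. This shows that the prefactor tends to $1/c_1(1,k)$.
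\end{proof}

We carry out the construction at a general scale, which will be needed for Theorem \ref{th3}. Let $n=\ell d$ with integers $\ell\ge2$ and $d\ge1$, and put
\[
u=\Bigl|\frac1d\sum_{j=0}^{d-1}z^j\Bigr|^2,\qquad F=u\cdot\frac{1+\cos n\theta}2,\qquad Z^{(d)}=d^{1-b/2}Z(u).
\]
Then $0\le u\le1$ and $|\hat u(j)|\le\av u=1/d$. By (\ref{Z2}), $E|Z^{(d)}|^2\asymp1$.

Apply (\ref{modes}) to $f=uz^{-n}$. The modes $m<0$ vanish by analyticity. The mode $X_0$ is a martingale in the number of points, so (\ref{jm}) gives $E|X_0|^2\le\sum_l|l||\hat f(l)|^2/s\lesssim\ell$. For fixed $m\ge2$ and $b<b'<\min(1,4b)$, (\ref{set}) gives
\[
E|X_m|^2\lesssim\ell^2\sum_{K\le n}(K/n)^{4b}(d/K)^{b'}\lesssim\ell^{2-b'} .
\]
By Lemma \ref{lmZ}, $X_1=c_1(1,n)E[Z(nu+iu')|\F_n]$, where $n^{b/2}c_1(1,n)\to\Gamma(1+2/\beta)$. By (\ref{step}), (\ref{coef}) and (\ref{kato}),
\[
E\bigl|Z(h)-E[Z(h)|\F_n]\bigr|^2\lesssim\sum_{K\ge n/2}K^{b-1}\|h\|^2\lesssim n^{b-1}\|h\|^2 .
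\]
So removing the conditional expectation from $X_1$ costs $O(\ell)$ in mean square. Dropping $u'$ costs $O(\ell^{-b})$, by (\ref{Z2}). Finally, by (\ref{mtail}) the modes $m>M$ contribute $O(M^{-2}(E|L(f)|^2+\ell))$. A large fixed $M$ gives $E|L(f)|^2\lesssim\ell^{2-b}$, and then we let $M\to\infty$. Since $\Var L(u)\lesssim1$ by (\ref{jm}), we conclude that
\begin{equation}\label{approx}
\ell^{b/2-1}\bar L(F)-\tfrac12\Gamma(1+2/\beta)\re Z^{(d)}\longrightarrow0\quad\text{in }L^2
\end{equation}
as $\ell\to\infty$, uniformly in $d$.

Next we show that the tails of $Z^{(d)}$ are lighter than Gaussian, a known feature of imaginary chaos \cite{JSW}. A Gaussian computation and Cauchy's determinant formula give
\[
E|Z(u)|^{2r}=\int\Bigl|\det\Bigl[\frac1{e^{ix_j}-e^{iy_k}}\Bigr]_{j,k\le r}\Bigr|^b\prod_{j\le r}\frac{u(x_j)u(y_j)\,dx_j\,dy_j}{4\pi^2}.
\]
The limit $t\uparrow1$ is justified by dominated convergence. Indeed, removing the closest pair $(x_j,y_k)$ repeatedly and using the triangle inequality bounds the regularized integrand by $C_r\sum_{\pi\in S_r}\prod_j|e^{ix_j}-e^{iy_{\pi(j)}}|^{-b}$.

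Bound the determinant by Hadamard's inequality. For any $y_1,\dots,y_r$,
\[
\int u(x)\Bigl(\sum_k|e^{ix}-e^{iy_k}|^{-2}\Bigr)^{b/2}dx\lesssim\frac{(dr)^b}d .
\]
To see this, use subadditivity of the power for the terms at distance less than $1/(dr)$, and Jensen's inequality for the others. Consequently
\begin{equation}\label{mom}
E|Z^{(d)}|^{2r}\le(Cr^b)^r\qquad\text{for all }r,d\ge1 .
\end{equation}
The law of $Z^{(d)}$ is rotation invariant, so $\Var\re Z^{(d)}\asymp1$. Since $b<1$, (\ref{mom}) shows that no limit point of the laws of $\re Z^{(d)}$ is Gaussian.

It remains to replace $F$ by an indicator. Let $I^T$ be the set of $\theta\in[-\pi,\pi)$ at which the fractional part of $T\theta$ is less than $F(\theta)$. For large $T$ this is a finite union of arcs. As $T\to\infty$ with $n$ fixed, $\mathbf 1_{I^T}-F\to0$ weakly. Since the pair correlation is bounded,
\begin{equation}\label{thin}
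EL(\mathbf 1_{I^T}-F)^2\longrightarrow EL\bigl(F(1-F)\bigr)\le\ell=o(\ell^{2-b}).
\end{equation}
Take $d=1$, $\ell=n$ and $I_n=I^T$ with $T=T(n)$ large enough. Then (\ref{approx}), (\ref{mom}) and (\ref{thin}) prove Theorem \ref{th2}. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{th3}.}
We first strengthen the two local limits recalled in the introduction.

For C$\beta$E, let $0<\theta\le1/n$. By (\ref{rel}), $\Delta_k(\theta)$ never falls back below a multiple of $2\pi$, and it overshoots each multiple by at most $\theta$. Also $\Delta_k-k\theta$ is a martingale. So once a multiple has been passed, the next is reached by time $n$ with conditional probability at most $1/2\pi$. Thus counts in arcs of length $O(1/n)$ have bounded moments of all orders.

It follows that $\sum_jf(n\theta_j)$ converges in law, with all moments, to the corresponding statistic of $\Sine$. This holds for continuous $f$ of compact support, and then for bounded Borel $f$ of compact support by approximation in $L^1$. By (\ref{palm}), the second moment of such a statistic is $O(\int f^2+(\int|f|)^2)$, before and after the limit. Truncation therefore gives convergence in law and of variances for every bounded integrable $f$.

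For H$\beta$E, let $\Lambda_n$ be the set of rescaled points. By \cite[Theorem 1.1]{BMP}, the Stieltjes transform of the normalized empirical measure differs from that of the semicircle law by $O(1/(n\operatorname{Im}z))$ in every $L^q$, for $z$ near the bulk. Hence $\sum_{y\in\Lambda_n}(y-i)^{-1}$ is bounded in every $L^q$, and so is the number of points in $[-R,R]$.

Given the points outside $[-R,R]$, those inside have density proportional to $\prod_{j<k}|y_j-y_k|^\beta\prod_je^{U(y_j)}$. The Lipschitz constant of $U$ is tight. This follows from the last bound, because by weak convergence the distance from $\pm R$ to the nearest point is bounded below in probability. Such densities, with bounded Lipschitz constant and number of points, form a relatively compact set in $L^1$, and so do their mixtures. Therefore $\Lambda_n\cap[-R,R]$ converges in total variation.

(i) Theorem \ref{th1} is equivalent to the following uniform statement: for every $\ep>0$ there is $v$ such that, if $|f|\le1$ and $\Var L(f)>v$, the standardized law of $L(f)$ is within $\ep$ of $\mathcal N(0,1)$ in Kolmogorov distance. This statement passes to the limit $\Sine$. For fixed $R$, the law, mean and variance of the number of points of $\Lambda_n$ in a Borel subset of $[-R,R]$ converge uniformly over such subsets. A diagonal choice of $R=R_n\to\infty$ gives the sequence $t_n$.

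(ii) Fix $\ell$ and let $d\to\infty$. The functions $F(y/n)$, $|y|\le\pi n$, are bounded by $C\min(1,\ell^2/y^2)$ and converge to
\[
F_\ell(y)=\Bigl(\frac{\sin(y/2\ell)}{y/2\ell}\Bigr)^2\,\frac{1+\cos y}2 .
\]
Now let $\ell\to\infty$. By (\ref{approx}) and (\ref{mom}), the $\Sine$ statistic of $F_\ell$ has variance $\asymp\ell^{2-b}$, and its standardized law has no Gaussian limit point. Truncate $F_\ell$ to a long bounded interval and argue as in (\ref{thin}). This produces finite unions of bounded intervals $I^{(\ell)}$ with the same two properties. For H$\beta$E, use the rescaled sets $I^{(\ell_n)}$. Here $\ell_n\to\infty$ so slowly that these sets lie in $J_n$, and that the laws, means and variances of their counts differ from those under $\Sine$ by $o(1)$. \qed

\medskip
\noindent{\bf Concluding remarks.}
Theorem \ref{th1} comes with no rate, because Lemma \ref{lmM} is proved by compactness. It would be natural to ask how the optimal rate deteriorates as $\beta$ increases to $4$.

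For H$\beta$E with $\beta\le4$ we have reached only slowly growing windows. We expect (\ref{cls}) to hold for all Borel subsets of the line, but this is not proved here. The phase evolution used in \cite{VV,BS} is not exactly rotation invariant and has turning points, so (\ref{damp}) and Lemma \ref{lmK} would need substitutes.

\end{document}
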